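# Flow Matching with Missing Data: Short Proofs by Posterior Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Khan, Nahim and Ju train a flow on incomplete records by sampling the missing coordinates. Their analysis starts from an exact identity for oracle completion and ends with a Wasserstein bound on the generated law. That bound rests on an imported stability theorem, which in turn imports the fact that the population ODE has the right marginals. We prove the bound directly, with the same constants and no assumption on the population ODE. The idea is to treat the velocity of an interpolation path as a missing coordinate. Completing it from its posterior along an optimal coupling gives one scalar differential inequality, from which stability follows. No continuity equation and no spatial derivative of a flow map is used. We also prove the other three theorems in their main text. The two variance theorems take a few lines each. The oracle identity was already a single use of the tower property, and we claim no gain there.

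## 1 Introduction

Flow matching fits a velocity field to straight paths between noise and data [11, 12, 1]. A record with missing entries does not determine such a path. Khan, Nahim and Ju [9], cited below as KNJ, resolve this by drawing the missing entries from a completion law. They call the method Missing-Data Flow Matching (MDFM).

Their main text has four theorems. Oracle completion preserves the objective (KNJ Theorem 4.2). The variance of the oracle estimator has an exact decomposition (KNJ Theorem 5.1), and its completion component is bounded by the amount of missing data (KNJ Theorem 5.4). Finally, for a learned completion law with error $\varepsilon_\phi$, the generated distribution satisfies (KNJ Theorem 5.8)

$$
W_2(p_1^{\theta_\phi},p^\star)\le C_{\rm flow}\sqrt{\mathcal A_\Theta+2\overline L_g\varepsilon_\phi+\varepsilon_{\rm opt}}.
$$

We take this last result as the main theorem, since it concludes the analysis and builds on the oracle identity. Its difficult step converts regression error into Wasserstein error. The usual argument constructs the flow of the population velocity, identifies its marginals with those of the straight paths, and then compares it with the learned flow.

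We compare the learned flow with the straight paths themselves. At a given time, couple their positions optimally. Then draw the velocity of the straight path from its posterior given its own position. The noise in this velocity is orthogonal to the displacement between the two positions, so it does not contribute to the derivative of their squared distance. Only the regression error and a Lipschitz term remain.

**Contributions.**

- We give a self-contained proof of the completion-to-generation bound in which the population flow never appears.
- We derive the variance decomposition from one orthogonal expansion, and the completion variance bound from one display.

The contribution is the proofs. The inequalities are not claimed as new.

## 2 Related Work

**Stability through the population flow.** KNJ invoke Theorem 1 of Benton, Deligiannidis and Doucet [4], a version with time-dependent Lipschitz constants of a bound of Albergo and Vanden-Eijnden [1]. Its proof combines the Alekseev–Gröbner formula, a bound on the Jacobian of the learned flow, and the marginal-preservation theorem of Liu, Gong and Liu [12].

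The shortest variant we know replaces the first two ingredients by Grönwall's inequality, as in Stéphanovitch [14, Lemma 1] and Gao and Jiao [6, Lemma 3.3 and Proposition 3.4]. It still needs a population flow with the right marginals. This is a separate theorem about the continuity equation, proved by characteristics for regular fields and by the superposition principle in general [3, Chapter 8]. Huang, Li and Huang [7] dispense with a deterministic population flow, but still couple to a characteristic of that equation. Our proof omits this step altogether.

**Differentiating the Wasserstein distance.** The closest method is that of Kwon, Fan and Lee [10], who obtain a differential inequality for $W_2$ in score-based models. They write both evolutions as continuity equations and use the derivative formula for $W_2$ along such equations; see Ambrosio, Gigli and Savaré [3, Theorem 8.4.7]. We borrow this strategy but use neither the formula nor the tangent-space theory behind it.

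Differentiating $W_2^2$ through random variables belongs to Lions's calculus; see Alfonsi and Jourdain [2]. Random velocities and their conditional means are studied by Cavagnari, Savaré and Sodini [5]. Our completion step is the classical gluing construction [15, Chapter 1]. What we add is the observation that the straight paths already supply the random variables needed for a direct calculation.

**Variance under stochastic completion.** Separating variance between and within observations is classical in nested sampling and multiple imputation [13]. We use the standard martingale-difference form of this idea.

## 3 Preliminaries and Problem Setup

Write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. Let $X_0\sim p_0$, $X_1\sim p^\star$ and $T\sim\mathrm{Unif}[0,1]$ be independent, with $X_0,X_1\in\mathbb R^d$. Put

$$
U=X_1-X_0,\qquad X_t=X_0+tU .
$$

For a field $v_\theta$, $\theta\in\Theta$, define

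$$
\ell_\theta(x_0,x_1,t)=|v_\theta((1-t)x_0+tx_1,t)-(x_1-x_0)|^2,
$$

$$
g_\theta(x)=\mathbb E\,\ell_\theta(X_0,x,T),\qquad \mathcal L_{\rm FM}(\theta)=\mathbb E\,g_\theta(X_1).
$$

As in KNJ, every $v_\theta$ is measurable and $\mathcal L_{\rm FM}(\theta)<\infty$. Let $u$ be jointly measurable with $u(X_t,t)=\mathbb E[U\mid X_t]$ for almost every $t$. The field error and the approximation error are

$$
\mathcal E(\theta)=\int_0^1\|v_\theta(X_t,t)-u(X_t,t)\|^2\,dt,\qquad \mathcal A_\Theta=\inf_{\theta\in\Theta}\mathcal E(\theta).
$$

**Incomplete observations.** A record $X\sim p^\star$ is seen only on a random set $\Lambda\subseteq\{1,\dots,d\}$, which may depend on $X$ in any way. The observation is $O=(\Lambda,X_\Lambda)$, and $\rho d=\mathbb E[d-|\Lambda|]$ is the mean number of missing entries.

Let $r^\star(\cdot\mid O)$ be the conditional law of $X$ given $O$, and let $q_\phi(\cdot\mid O)$ be a learned completion law. We regard both as laws of full vectors that agree with $X$ on $\Lambda$. This convention does not change their Wasserstein distance. Set

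$$
\mathcal L_{\rm MDFM}(\theta)=\mathbb E\int g_\theta\,dr^\star(\cdot\mid O),\qquad
\mathcal L_\phi(\theta)=\mathbb E\int g_\theta\,dq_\phi(\cdot\mid O),
$$

$$
\varepsilon_\phi=\mathbb E\,W_1\big(q_\phi(\cdot\mid O),r^\star(\cdot\mid O)\big).
$$

## 4 Posterior Completion

**1) Completion restores the joint law, even in the presence of other variables.**

**Lemma 4.1 (Completion).** *Let $\kappa$ be the conditional law of a random vector $H$ given $S$. Let $(S',N)$ be any pair with $S'\overset d=S$. Given $(S',N)$, draw $H'\sim\kappa(\cdot\mid S')$. Then $(S',H')\overset d=(S,H)$. If $H$ is integrable and $\mathbb E[H\mid S]=m(S)$, then $\mathbb E[H'\mid S',N]=m(S')$.*

**2) Completing the record gives the oracle identity.**

**Theorem 4.2 (Oracle identity; KNJ Theorem 4.2).** *For every missingness mechanism and every $\theta$, $\mathcal L_{\rm MDFM}(\theta)=\mathcal L_{\rm FM}(\theta)$.*

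This is the case $(S,H)=(O,X)$ of the lemma. Both statements are proved in Appendix B.1. Flow stability will come from the case $(S,H)=(X_t,U)$.

## 5 Finite-Sample and Completion-Error Analysis

**1) The three variance components are orthogonal.** Take $n$ i.i.d. observations. For each one, draw $K$ conditionally independent oracle completions, each with a fresh base point and time. Let $\widehat{\mathcal L}^\star_{n,K}$ be the average of the $nK$ losses at a fixed $\theta$. For one completion $X^\star$ with loss $Y$, write $\mu(O)=\mathbb E[Y\mid O]$ and

$$
\tau^2=\operatorname{Var}\mu(O),\qquad
\sigma^2_{\rm miss}=\mathbb E\operatorname{Var}(g_\theta(X^\star)\mid O),\qquad
\sigma^2_{\rm base}=\mathbb E\operatorname{Var}(Y\mid X^\star).
$$

**Theorem 5.1 (Variance transfer; KNJ Theorem 5.1).** *If $\mathbb E\,\ell_\theta(X_0,X_1,T)^2<\infty$, then $\widehat{\mathcal L}^\star_{n,K}$ has mean $\mathcal L_{\rm FM}(\theta)$, and*

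$$
\operatorname{Var}\widehat{\mathcal L}^\star_{n,K}=\frac{\tau^2}{n}+\frac{\sigma^2_{\rm miss}+\sigma^2_{\rm base}}{nK},
\qquad
\tau^2+\sigma^2_{\rm miss}=\operatorname{Var}g_\theta(X).
$$

**Theorem 5.2 (Completion variance; KNJ Theorem 5.4).** *Suppose $|X^j|\le R$ almost surely for every coordinate $j$, and $g_\theta$ is $L_g$-Lipschitz on a set containing $X$ almost surely. Then $\sigma^2_{\rm miss}\le R^2L_g^2\rho d$.*

The first theorem is an instance of Pythagoras' theorem. The second follows by comparing two completions of one record. See Appendix B.2.

**2) Completing the velocity gives flow stability.**

**Assumption 5.3 (Learned field).** The law $p^\star$ has a finite second moment. For $0<t<1$, the field $v=v_\theta$ is $L_t$-Lipschitz in space, and $C_{\rm flow}=\exp\int_0^1L_t\,dt$ is finite.

Let $Z$ solve $\dot Z_t=v(Z_t,t)$ with $Z_0\sim p_0$, and let $p_1^\theta$ be the law of $Z_1$. Put

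$$
w(t)=W_2(\operatorname{Law}X_t,\operatorname{Law}Z_t),\qquad \eta_t=\|v(X_t,t)-u(X_t,t)\|.
$$

**Lemma 5.4 (Flow stability).** *Under Assumption 5.3, $w$ is absolutely continuous and*

$$
w'(t)\le \eta_t+L_t\,w(t)\quad\text{for almost every }t. \tag{1}
$$

*Consequently, $W_2(p_1^\theta,p^\star)\le C_{\rm flow}\sqrt{\mathcal E(\theta)}$.*

The proof, in Appendix B.3, builds a coupling whose cost lies above $w^2$ and touches it at the chosen time. The two functions then have the same derivative there.

**3) Completion error passes to the generated law.**

**Theorem 5.5 (Completion to generation; KNJ Theorem 5.8).** *Suppose every $g_\theta$, $\theta\in\Theta$, is $\overline L_g$-Lipschitz on a set that almost surely contains both $X$ and its learned completion. Let $\theta_\phi\in\Theta$ satisfy $\mathcal L_\phi(\theta_\phi)\le\inf_\Theta\mathcal L_\phi+\varepsilon_{\rm opt}$, and let Assumption 5.3 hold for $v_{\theta_\phi}$. Then*

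$$
W_2(p_1^{\theta_\phi},p^\star)\le C_{\rm flow}\sqrt{\mathcal A_\Theta+2\overline L_g\varepsilon_\phi+\varepsilon_{\rm opt}}.
$$

The proof is in Appendix B.4. The table compares the ingredients of the two treatments.

| Step | KNJ, including the results they import | This paper |
|---|---|---|
| Completion bias | McShane extension, Kantorovich–Rubinstein duality | Definition of $W_1$ |
| Population flow | Assumed unique and smooth, with marginals identified by [12] | Not used |
| Flow comparison | Alekseev–Gröbner formula, Jacobian bound | Lemma 4.1 along an optimal coupling |
| Variance transfer | Three uses of the law of total variance | One orthogonal expansion |
| Completion variance | Range estimate, Popoviciu's inequality | Two completions of one record |

**Scope.** Theorem 5.5 contains the statement of KNJ. Their data are bounded and so have a finite second moment. The conditions they take from [4] include the $L_t$-Lipschitz bound, and their estimate is vacuous if $C_{\rm flow}=\infty$. We do not need bounded data, a convex endpoint set, a differentiable learned field, or any property of the population ODE. As in KNJ, the result is about an approximate population minimizer and exact integration.

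## 6 Conclusion and Future Work

Posterior completion of the record gives the oracle identity, and posterior completion of the velocity gives flow stability. Marginal preservation, which the usual proof takes as an input, becomes a consequence: if $u$ itself satisfies Assumption 5.3, then (1) with $v=u$ gives $w\equiv0$. It remains to treat the case where the completion law and the velocity field are fitted on the same finite sample.

## Appendix A. Standard Tools

Beyond basic measure theory and Grönwall's inequality, we use two textbook facts. Both are needed only in Appendix B.3.

**Wasserstein distance** [15, Theorem 4.1 and Chapter 6]. The distance $W_p$ is the infimum of $(\mathbb E|\xi-\zeta|^p)^{1/p}$ over couplings. For laws on $\mathbb R^d$ with finite second moments, $W_2$ satisfies the triangle inequality and its infimum is attained.

**Lipschitz ODEs** [8, Section I.5]. Let $v$ be measurable and $L_t$-Lipschitz in space, with $\int_0^1(|v(0,t)|+L_t)\,dt<\infty$. Through each $(z,t)$ passes exactly one absolutely continuous solution of $\dot z_s=v(z_s,s)$ on $[0,1]$. It depends continuously on $z$.

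**The base law needs no separate moment assumption.** A reader willing to assume $\|X_0\|<\infty$ can skip this paragraph. Under Assumption 5.3, $L_t$ is integrable and $1/(1-t)$ is not. Hence $(1-t)L_t<1$ on a set of positive measure. Since the loss is finite, we can choose such a $t$ with $\|v(X_t,t)-U\|<\infty$. From $X_0=X_1+(v(X_t,t)-U)-v(X_t,t)$ we get

$$
\big(1-(1-t)L_t\big)|X_0|\le |v(X_t,t)-U|+|v(0,t)|+(1+L_t)|X_1|.
$$

Thus $X_0$, and with it $U$, is square integrable.

## Appendix B. Full Proofs of the Results in Sections 4 and 5

### B.1 Completion and the Oracle Identity

*Proof of Lemma 4.1.* Both pairs have law $P_S(ds)\,\kappa(dh\mid s)$. Given $(S',N)$, the mean of $H'$ is $\int h\,\kappa(dh\mid S')=m(S')$. ∎

*Proof of Theorem 4.2.* By the lemma, an oracle completion $X^\star$ has law $p^\star$. Hence $\mathcal L_{\rm MDFM}(\theta)=\mathbb E\,g_\theta(X^\star)=\mathcal L_{\rm FM}(\theta)$. ∎

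### B.2 The Variance Theorems

*Proof of Theorem 5.1.* Let $X^\star_{ik}$ be completion $k$ of observation $O_i$, with loss $Y_{ik}$. Expand

$$
Y_{ik}-\mathcal L_{\rm FM}
=\underbrace{\mu(O_i)-\mathcal L_{\rm FM}}_{\alpha_i}
+\underbrace{g_\theta(X^\star_{ik})-\mu(O_i)}_{\beta_{ik}}
+\underbrace{Y_{ik}-g_\theta(X^\star_{ik})}_{\gamma_{ik}} .
$$

By Lemma 4.1, $Y_{ik}$ has the law of the complete-data loss. It is therefore square integrable, as are its conditional expectations $g_\theta(X^\star_{ik})$ and $\mu(O_i)$.

Reveal the observations one at a time, then the completions, then the pairs of base point and time. Each $\alpha_i$, $\beta_{ik}$ and $\gamma_{ik}$ becomes known at its own step and has mean zero given all earlier steps. These variables are thus centered and pairwise orthogonal. Their second moments are $\tau^2$, $\sigma^2_{\rm miss}$ and $\sigma^2_{\rm base}$, respectively. All three claims follow by taking means and second moments in

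$$
\widehat{\mathcal L}^\star_{n,K}-\mathcal L_{\rm FM}=\frac1n\sum_i\alpha_i+\frac1{nK}\sum_{i,k}(\beta_{ik}+\gamma_{ik}),
\qquad
g_\theta(X^\star_{11})-\mathcal L_{\rm FM}=\alpha_1+\beta_{11}. \qquad ∎
$$

*Proof of Theorem 5.2.* Let $X',X''$ be conditionally independent oracle completions of $O$. Then

$$
\sigma^2_{\rm miss}=\tfrac12\|g_\theta(X')-g_\theta(X'')\|^2
\le\tfrac12L_g^2\|X'-X''\|^2
=L_g^2\,\mathbb E\sum_{j\notin\Lambda}\operatorname{Var}(X^j\mid O)
\le L_g^2R^2\rho d. \qquad ∎
$$

### B.3 Flow Stability

*Proof of Lemma 5.4.*

**The derivatives exist.** We have $|v(0,t)|\le\|v(X_t,t)-U\|+\|U\|+L_t\|X_t\|$, so $a_t=|v(0,t)|+L_t$ is integrable and the ODE is well posed. Put $F(t)=\int_0^ta_s\,ds$. Since $|v(z,t)|\le a_t(1+|z|)$, Grönwall's inequality bounds $1+|Z_t|$ by the square-integrable variable $M=e^{F(1)}(1+|Z_0|)$. Therefore

$$
|Z_s-Z_t|\le M\,|F(s)-F(t)|. \tag{2}
$$

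By the triangle inequality,

$$
|w(s)-w(t)|\le\|U\|\,|s-t|+\|M\|\,|F(s)-F(t)|,
$$

so $w$ is absolutely continuous.

For almost every $t\in(0,1)$, both $w$ and $F$ are differentiable, $u(X_t,t)=\mathbb E[U\mid X_t]$, and, by Fubini's theorem, $\dot Z_t=v(Z_t,t)$ almost surely. Fix such a $t$. By (2) and dominated convergence, this last derivative also holds in $L^2$.

**Complete the velocity.** Let $(\xi,\zeta)$ be an optimal coupling of the laws of $X_t$ and $Z_t$. Given $(\xi,\zeta)$, draw $U'$ from the conditional law of $U$ given $X_t=\xi$. Lemma 4.1 gives

$$
(\xi,U')\overset d=(X_t,U),\qquad \mathbb E[U'\mid\xi,\zeta]=u(\xi,t). \tag{3}
$$

Thus $\xi+(s-t)U'$ has the law of $X_s$. Let $Z'$ be the ODE solution through $(\zeta,t)$. By uniqueness, the path $Z'$ has the law of the path $Z$, so its $L^2$ derivative at $t$ is $v(\zeta,t)$. For every $s\in[0,1]$,

$$
w(s)^2\le\|\xi+(s-t)U'-Z'_s\|^2,
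$$

with equality at $s=t$. Both sides are differentiable at this interior point, so their derivatives agree. Using (3) and then Cauchy–Schwarz,

$$
\begin{aligned}
w(t)\,w'(t)
&=\mathbb E\langle\xi-\zeta,\;U'-v(\zeta,t)\rangle\\
&=\mathbb E\langle\xi-\zeta,\;u(\xi,t)-v(\xi,t)\rangle+\mathbb E\langle\xi-\zeta,\;v(\xi,t)-v(\zeta,t)\rangle\\
&\le w(t)\,\eta_t+L_t\,w(t)^2 .
\end{aligned}
$$

If $w(t)>0$, division gives (1). If $w(t)=0$, then $t$ minimizes $w$, so $w'(t)=0$ and (1) holds again.

**Integrate.** The absolutely continuous function $w(t)\exp(-\int_0^tL_s\,ds)$ vanishes at $0$. By (1), its derivative is at most $\eta_t$ almost everywhere. Hence

$$
w(1)\le C_{\rm flow}\int_0^1\eta_t\,dt\le C_{\rm flow}\sqrt{\mathcal E(\theta)}. \qquad ∎
$$

### B.4 Terminal Distribution Bound

*Proof of Theorem 5.5.* We may assume $\varepsilon_\phi<\infty$. Put $\delta=\overline L_g\varepsilon_\phi$. For almost every observation $o$, any coupling $(\xi,\zeta)$ of $q_\phi(\cdot\mid o)$ and $r^\star(\cdot\mid o)$ satisfies

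$$
|\mathbb E\,g_\theta(\xi)-\mathbb E\,g_\theta(\zeta)|\le\overline L_g\,\mathbb E|\xi-\zeta| .
$$

The left side does not depend on the coupling. Take the infimum on the right and average over $o$. With Theorem 4.2, this gives $|\mathcal L_\phi-\mathcal L_{\rm FM}|\le\delta$ on $\Theta$.

For almost every $t$, the residual $U-u(X_t,t)$ is orthogonal to every square-integrable function of $X_t$. Hence $\mathcal L_{\rm FM}(\theta)=\mathcal E(\theta)+c$, where $c=\int_0^1\|U-u(X_t,t)\|^2dt$ is finite and independent of $\theta$. It follows that

$$
\mathcal E(\theta_\phi)\le\mathcal L_\phi(\theta_\phi)-c+\delta
\le\inf_\Theta(\mathcal L_\phi-c)+\varepsilon_{\rm opt}+\delta
\le\mathcal A_\Theta+2\delta+\varepsilon_{\rm opt}.
$$

This comparison is the one in KNJ Proposition 5.7. Lemma 5.4 applied to $v_{\theta_\phi}$ finishes the proof. ∎
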